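# Robust optimal chaos in dynamic programming with discount and finitely many shocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonconcave dynamic programs in which finitely many i.i.d. shocks rotate the state and the law of the rotations has a spectral gap. Near suitable quadratic returns, the gap bounds the derivatives of the value function uniformly in the discount factor, even when optimal paths separate exponentially. We deduce that there is no generic stochastic turnpike theorem for smooth returns. On the ball of $\mathbb R^3$, for a suitable finite set of rotations, a $C^3$-open set of returns has interior, chaotic optimal paths at every discount factor. For each $\alpha\in(0,1)$, an example with forced transitions is $C^{2,\alpha}$-open among shock-dependent returns. For a smooth payoff with large quadratic adjustment costs on the sphere $S^d$, we find the critical dimension. If $2\le d\le4$ and the payoff is not even, any two optimal paths merge almost surely. For every $d\ge5$ some payoffs give robust chaos, even under an arbitrarily small and rare three-valued shock.

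*Keywords:* Dynamic programming; nonconcavities; stochastic turnpike; Lyapunov exponents; spectral gap.

## 1 Introduction

In this paper we ask whether patience stabilizes the optimal paths of a nonconcave dynamic program with finitely many shocks, at least for a generic smooth return function. We show that it does not.

In concave problems patience is known to be stabilizing. Under curvature conditions, optimal paths that start from different stocks and face the same shocks approach each other (Brock and Majumdar [9]). In deterministic strongly concave problems, the topological entropy of the optimal policy is at most a multiple of $\log(1/\beta)$, where $\beta$ is the discount factor (Montrucchio and Sorger [18]; see also Mitra [17]).

Maroto and Moran [16] replaced concavity by Lipschitz hypotheses in the stochastic problem. In a deterministic fishery with increasing returns they found numerically an attracting cycle, and they proposed asymptotic cyclic behavior as a subject for the nonconcave theory. Without shocks and without discount, cycles are now known to be typical. Contreras [10] proved this for Lipschitz payoffs over expanding maps. Du, Su and Thieullen [12] recently proved it for $C^2$-generic potentials in twist maps and Tonelli systems, which is Mañé's conjecture in the $C^2$ topology.

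The stochastic counterpart of a cycle is a finite number of phases. One is therefore led to conjecture that, for a generic smooth return and $\beta$ close to 1, the optimal paths driven by the same shocks fall into finitely many classes, and that paths in one class merge.

There is a good heuristic reason to expect this when the shocks take finitely many values. Adding a small payoff $u$ changes the value, to first order, by $\sum\beta^tEu(x_t)$. The second derivative of this sum contains the factors $\beta^t|\partial x_t/\partial x_0|^2$, which blow up along chaotic paths. Shocks with a smooth density can absorb the derivatives (see Blume et al. [5] and Harder and Peitz [14]), but a finite average gains no derivative. One expects the value function to become rough, and a patient planner to exploit the sensitivity of the system until the chaos disappears.

We show that a spectral gap can take the place of a density. When the shocks are rotations satisfying an averaging condition, and the return is close to a quadratic one, the value function obeys Sobolev bounds that do not depend on $\beta$ (Section 3). This has three consequences, each valid for all $\beta\in(0,1)$ at once.

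First, we consider a smooth payoff with large quadratic adjustment costs on $S^d$, under any finite law of rotations with a spectral gap (Section 4). For $2\le d\le4$ the turnpike property holds for every payoff that is not even. For $d\ge5$ it fails on a $C^3$-open set of returns. The shocks are isometries, so the chaos is produced by the planner.

Second, on a ball in $\mathbb R^3$, with interior plans and a suitable finite set of rotations, the Lyapunov exponent can robustly exceed any prescribed number (Section 5.1). Thus no restriction of the Montrucchio–Sorger type holds for the exponent.

Third, if some transitions are forced, the counterexample survives all perturbations of the return, including those that depend on the shock, that are small in $C^{2,\alpha}$ (Section 5.2). Here $\alpha>0$ is arbitrary, so the stochastic conjecture fails immediately above the $C^2$ regularity of [12]. We do not settle it in the $C^2$ or Lipschitz topologies.

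Several ingredients are borrowed. The spectral gaps come from Bourgain and Gamburd [8] and Benoist and de Saxcé [4]. Bourgain [7] used such a gap, in a linear problem, to obtain smoothness from a finitely supported law. Quadratic tracking returns go back to Boldrin and Montrucchio [6]. The change of sign beyond dimension four is known for isotropic gradient Brownian flows (Le Jan [15], Baxendale and Harris [2]; see Raimond [19] for spheres). The second order expansion of exponents near finitely many rotations is due to Dolgopyat and Krikorian [11], and we rederive the case that we need. What is new is the estimate for the nonlinear Bellman equation, uniform in $\beta$, and its consequences for optimal paths.

## 2 Preliminaries

### 2.1 *The optimization problem*

The state space $X$ is either the unit sphere $S^d\subset\mathbb R^{d+1}$, with $d\ge2$, or the closed unit ball of $\mathbb R^3$. Let $G$ be the rotation group of the ambient space, and let $A_1,A_2,\dots$ be independent rotations with law $\nu$.

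At time $t$ the planner observes $x_t$, chooses $y_t\in X$ and receives a continuous return $R(x_t,y_t)$. The next state is $x_{t+1}=A_{t+1}y_t$. As in the stochastic fishery of [16], the shock acts on the stock that is carried over. The objective is $E\sum_{t\ge0}\beta^tR(x_t,y_t)$.

Put
$$Pf(y)=\int f(Ay)\,d\nu(A),\qquad TW(x)=\max_{y\in X}\{R(x,y)+W(y)\}.$$
The value function is the unique continuous solution of
$$V=T(\beta PV),\tag{1}$$
and it is the uniform limit of value iteration (Stokey et al. [20], Chapter 9). If the maximizer $\Phi(x)$ in (1) is unique for every $x$, the optimal paths are the solutions of $x_{t+1}=A_{t+1}\Phi(x_t)$.

The problem has the *turnpike property* if any two optimal paths driven by the same shocks approach each other exponentially fast, almost surely.

### 2.2 *Assumptions*

We write $\nabla^k$ for the $k$-th covariant derivative, $\|\cdot\|_p$ for the $L^p$ norm with respect to normalized volume, and
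$$|f|_k=\max_{1\le j\le k}\|\nabla^jf\|_\infty .$$
The letters $c$ and $C$ denote positive constants, which never depend on $\beta$. See Triebel [21] for the standard facts on Sobolev spaces used below.

**Assumption I:** *The law $\nu$ has finite support, and the norm $\rho$ of $P$ on the functions of mean zero in $L^2(G)$ is smaller than 1.*

**Remark 1** Suppose that finitely many elements of a connected compact simple Lie group generate a dense subgroup and have algebraic entries in the adjoint representation. By [4], which extends [8], no sequence of unit vectors of mean zero in $L^2$ is almost invariant under these elements.

In $SO(n)$, with $n=3$ or $n\ge5$, the pairs that generate a dense subgroup form an open dense set (Field [13]), and rational matrices are dense. So there are such pairs $g_1,g_2$ arbitrarily close to the identity. By uniform convexity of $L^2$, every law with support $\{I,g_1,g_2\}$ satisfies Assumption I, however small the weights of $g_1$ and $g_2$. For $SO(4)$ one takes the image of a product law on $SU(2)\times SU(2)$.

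The convolution power $\nu^{*n}$ has norm at most $\rho^n$ and converges weakly to Haar measure.

We need the gap in $L^p$. The convexity argument below is the one used by Bader et al. [1]. Let $\Pi f(y)=\int_Gf(Ay)\,dA$.

**Lemma 2** *Let Assumption I hold and let $2\le p<\infty$. There is $\rho_p<1$, with $\rho_p\le2\rho^{2/p}$, with the following property. If $G$ acts smoothly by isometries on a compact Riemannian manifold $Y$, if $f\in C^k(Y)$ with $k\ge0$, and if $\Pi f=0$, then*
$$\|\nabla^kPf\|_p\le\rho_p\|\nabla^kf\|_p.$$

**Proof.** Let $\rho_p$ be the norm of $P$ on the functions of mean zero in $L^p(G;\ell^2)$. The operator $P-\Pi$ has norm $\rho$ on $L^2$ and norm at most 2 on $L^\infty$. Interpolation gives $\rho_p\le2\rho^{2/p}$.

Suppose that $\rho_p=1$, and take unit vectors $F_j$ of mean zero with $\|PF_j\|_p\to1$. Uniform convexity gives $\|F_j(g\,\cdot)-F_j(g'\,\cdot)\|_p\to0$ for $g,g'$ in the support of $\nu$. Let $P'$ be the average with respect to the law of $gg'^{-1}$. Then $P'^nF_j-F_j\to0$ for each $n$. But $P'$ has norm $\rho^2$ on the functions of mean zero in $L^2$, so $\|P'^nF_j\|_p\le2\rho^{4n/p}$. This is a contradiction for large $n$.

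For $y\in Y$, the function $F_y(A)=\nabla^k(f\circ A)(y)$ has mean zero on $G$, and $|F_y(A)|=|\nabla^kf|(Ay)$. Replacing $f$ by $Pf$ replaces $F_y$ by $PF_y$. It remains to integrate $\|PF_y\|_p^p\le\rho_p^p\|F_y\|_p^p$ over $y$. ■

Suppose that $G$ acts transitively on $Y$. Taking $p>\dim Y$ and using the Sobolev embedding, we get
$$\|P^jf\|_{C^k}\le C\rho_p^j\|f\|_{C^{k+1}}\qquad\text{for $f$ of mean zero.}\tag{2}$$
Hence $(I-\beta P)^{-1}$ maps such functions boundedly from $C^{k+1}$ to $C^k$, uniformly for $\beta\in[0,1]$. Also, normalized volume is the only $P$-invariant probability on $Y$.

Let $h:X\to X$ be a $C^\infty$ embedding. On the sphere it is a diffeomorphism. On the ball we require its image to lie in the interior. Our returns will be close to
$$R_h(x,y)=-\tfrac12|y-h(x)|^2.$$
For a $C^1$ embedding $\Phi$ and a covariant $k$-tensor $\omega$, let $\Phi^*\omega=(\omega\circ\Phi)[D\Phi,\dots,D\Phi]$. A change of variables gives
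$$\|\Phi^*\omega\|_p\le\|D\Phi\|_\infty^k\,\|1/\det D\Phi\|_\infty^{1/p}\,\|\omega\|_p.\tag{3}$$

The next condition refers to a given $h$, an integer $s\ge3$ and a finite exponent $p>\dim X$.

**Assumption II:** *There are $\theta<1$, $C_1$ and a $C^1$-neighborhood $\mathcal N$ of $h$ such that, for all $\Phi\in\mathcal N$ and $f\in C^s(X)$,*
$$\|\Phi^*\nabla Pf\|_p\le\theta\|\nabla f\|_p,\qquad\|\Phi^*\nabla^sPf\|_p\le\theta\|\nabla^sf\|_p+C_1|f|_{s-1}.$$

On the sphere $\Pi f$ is constant. Therefore, for $h=\mathrm{id}$, Lemma 2 and (3) show that Assumption I implies Assumption II for all $s$ and $p$.

### 2.3 *Expansion and contraction*

Let $M$ be the unit tangent bundle of $X$. For a $C^1$ embedding $F:X\to X$ and $(x,v)\in M$, put
$$\ell_F(x,v)=\log|DF(x)v|,\qquad\hat F(x,v)=\Big(F(x),\frac{DF(x)v}{|DF(x)v|}\Big).$$

Consider a finite family of such embeddings $F_z$, applied in an i.i.d. order. Write $F^n$ for the composition of the first $n$, and $x_t=F^t(x_0)$. Each stationary probability $\mu$ of the induced Markov chain on $M$ has a Lyapunov exponent
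$$\lambda(\mu)=\int E\ell_{F_z}\,d\mu.$$
The system *expands at rate* $L>0$ if $\lambda(\mu)>L$ for every such $\mu$. This is what we mean by chaos. It *contracts* if $\lambda(\mu)<0$ for every such $\mu$.

The following lemma is standard; compare Baxendale and Stroock [3].

**Lemma 3** *i) Expansion at rate $L$ persists under $C^1$-small changes of the maps.*

*ii) Suppose that the system expands at rate $L$. Then $\liminf t^{-1}\ell_{F^t}(x,v)\ge L$ almost surely, for every $(x,v)\in M$. For any $x_0\ne x_0'$, the event $|x_t-x_t'|\to0$ has probability zero.*

*iii) Suppose that the system contracts and that, for each $r>0$, two paths come within distance $r$ with a probability bounded below independently of their initial states. Then any two paths approach each other exponentially fast, almost surely.*

**Proof.** Expansion at rate $L$ is equivalent to the existence of $n$ such that
$$E\ell_{F^n}>nL\quad\text{on }M.\tag{4}$$
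Indeed, integrating (4) gives $\lambda(\mu)>L$. Conversely, suppose that (4) fails at a point $\zeta_n$ for each $n$. The averages of the first $n$ laws of the chain started at $\zeta_n$ then accumulate at a stationary $\mu$ with $\lambda(\mu)\le L$. Since (4) is an open condition, i) follows. In the same way, contraction gives $E\ell_{F^n}<0$ on $M$ for some $n$.

The first claim in ii) follows from (4) and the strong law for bounded martingale differences. For small $\gamma>0$, (4) gives $\max_ME\exp(-\gamma\ell_{F^n})<1$. Use uniform continuity of the derivatives for nearby pairs, and injectivity for the other pairs. We obtain $\theta'<1$ with
$$E|F^nx-F^nx'|^{-\gamma}\le\theta'|x-x'|^{-\gamma}+C.$$
Thus $E|x_{jn}-x_{jn}'|^{-\gamma}$ is bounded in $j$, and Fatou's lemma gives the second claim.

For iii) we find, in the same way, $\gamma,r_0>0$ and $\theta'<1$ such that $E|F^nx-F^nx'|^\gamma\le\theta'|x-x'|^\gamma$ whenever $|x-x'|\le r_0$. The process $\theta'^{-j}|x_{jn}-x'_{jn}|^\gamma$, stopped when this distance exceeds $r_0$, is a nonnegative supermartingale. If $|x_0-x_0'|\le2^{-1/\gamma}r_0$, it stays below $r_0^\gamma$ with probability at least $1/2$. On that event it is never stopped, and the paths merge exponentially.

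By hypothesis, the conditional probability of exponential merging given any finite history is therefore bounded below. Lévy's zero-one law completes the proof. ■

## 3 Sobolev regularity of the value function

We first examine one maximization. The point is that the highest derivative of $W$ enters linearly, and is only transported by the policy.

**Lemma 4** *i) Let $k\ge2$, $W\in C^k$ and $\delta=\|R-R_h\|_{C^k}$. If $\delta+|W|_k$ is small enough, the maximum defining $TW(x)$ is attained at a single point $\Phi(x)$, the map $\Phi$ is an embedding, and*
$$\|\Phi-h\|_{C^{k-1}}+|TW|_k\le C(\delta+|W|_k).$$

*ii) Let $s\ge3$, $W\in C^s$, $\delta=\|R-R_h\|_{C^s}$ and $w=|W|_{s-1}$. If $\delta+w$ is small enough, then $TW\in C^s$ and, at every point,*
$$|\nabla TW-\Phi^*\nabla W|\le C(\delta+w^2),\qquad|\nabla^sTW-\Phi^*\nabla^sW|\le C(\delta+w).$$

**Proof.** The function $R_h(x,\cdot)$ has a unique maximum at $h(x)$, which is nondegenerate and is not a boundary point. This persists, uniformly in $x$, under perturbations with small first and second derivatives. In local coordinates the maximizer satisfies
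$$R_y(x,\Phi)+DW(\Phi)=0,$$
and so $|\Phi-h|\le C(\delta+|W|_1)$. The implicit function theorem gives
$$D\Phi=-(R_{yy}+D^2W)^{-1}R_{yx},\qquad DTW=R_x,$$
$$D^2TW=R_{xx}-R_{xy}(R_{yy}+D^2W)^{-1}R_{yx},\tag{5}$$
where the right sides are evaluated at $(x,\Phi(x))$.

Repeated differentiation expresses $D^{j-1}\Phi$ and $D^jTW$, for $j\ge2$, as smooth functions of the derivatives of order at most $j$ of $R$ and $W$ at $(x,\Phi(x))$. For $(R,W)=(R_h,0)$ these expressions reduce to $D^{j-1}h$ and $0$. Since $R_h$ is smooth, their arguments differ from the unperturbed ones by $O(\delta+|W|_j)$. This proves i), because embeddings form a $C^1$-open set.

Now differentiate (5) a further $s-2$ times. The only term that contains $D^sW$ is $D^sW(\Phi)[D\Phi,\dots,D\Phi]$. The sum of the other terms is a smooth function of the derivatives of $R$ up to order $s$ and of $W$ up to order $s-1$. It vanishes for $(R_h,0)$, so it is $O(\delta+w)$. Passing to covariant derivatives adds terms of the same size, by i) with $k=s-1$.

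Finally, $TW=R(\cdot,\Phi)+W\circ\Phi$, and hence
$$\nabla TW-\Phi^*\nabla W=-\langle\Phi-h,D\Phi-Dh\rangle+O(\delta)=O(\delta+w^2).\qquad■$$

We can now prove the main result of this section.

**Theorem 5** *Let Assumption II hold. There are $\delta_0,C>0$ such that, if $\delta=\|R-R_h\|_{C^s}\le\delta_0$, then for every $\beta\in(0,1)$ the value function belongs to $W^{s,p}$, the optimal policy is a single-valued embedding $\Phi$, and*
$$\|\nabla^sV\|_p+|V|_{s-1}+\|\Phi-h\|_{C^{s-2}}\le C\delta.$$

**Proof.** Let $f\in C^s$, let $\delta+|f|_{s-1}$ be small, and put $f'=T(\beta Pf)$. Rotations are isometries, so $|\beta Pf|_{s-1}\le|f|_{s-1}$. By Lemma 4 the maximizer belongs to $\mathcal N$. Lemma 4 and Assumption II then give a constant $C_2$ such that
$$\|\nabla^sf'\|_p\le\theta\|\nabla^sf\|_p+C_2(|f|_{s-1}+\delta),$$
$$\|\nabla f'\|_p\le\theta\|\nabla f\|_p+C_2(|f|_{s-1}^2+\delta).$$

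Put $\eta=(1-\theta)/(4C_2)$. Since $p>\dim X$, the embedding $W^{s,p}\subset C^{s-1}$ is compact. By Ehrling's lemma and Poincaré's inequality there is $K$ such that
$$|f|_{s-1}\le\eta N(f),\qquad\text{where }N(f)=\|\nabla^sf\|_p+K\|\nabla f\|_p.$$
If $N(f)$ is small, and in particular $K\eta N(f)\le1$, it follows that
$$N(f')\le\big(\theta+C_2\eta+C_2K\eta^2N(f)\big)N(f)+C_2(1+K)\delta\le\frac{1+\theta}2N(f)+C_2(1+K)\delta.$$

Hence, for small $\delta$, the Bellman operator preserves the set
$$\Big\{f\in C^s:\ N(f)\le\frac{2C_2(1+K)}{1-\theta}\,\delta\Big\},$$
which does not depend on $\beta$. The iterates of $0$ lie in this set and converge uniformly to $V$. By weak compactness, $V$ belongs to $W^{s,p}$ and satisfies the same bound. The statements about $\Phi$ follow from Lemma 4 i) with $k=s-1$. ■

**Remark 6** The proof puts no upper bound on the growth of $\beta^tE|\partial x_t/\partial x_0|^2$. It uses instead the cancellation between different shocks in $\nabla^sPf$, which is visible in $L^p$ for finite $p$.

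## 4 Asymptotic behavior under adjustment costs

In this section $X=S^d$ and Assumption I holds. Fix $u\in C^\infty(S^d)$ of mean zero, and let
$$R_\varepsilon(x,y)=\varepsilon u(y)-\tfrac12|y-x|^2.$$
After division by $\varepsilon$, this is a payoff $u$ with an adjustment cost of size $1/\varepsilon$.

For $\beta\in[0,1]$ put
$$\psi_\beta=(I-\beta P)^{-1}u,\qquad\xi_\beta=(I-P)^{-1}\psi_\beta.$$
By (2), both depend continuously on $\beta$ in $C^\infty$. We first identify the optimal policy.

**Lemma 7** *For small $\varepsilon$ and every $\beta\in(0,1)$, the optimal policy for $R_\varepsilon$ is a diffeomorphism, with $\|\Phi-\mathrm{id}\|_{C^5}\le C\varepsilon$ and*
$$\|\Phi-\mathrm{id}-\varepsilon\nabla\psi_\beta\|_{C^3}\le C\varepsilon^2.\tag{6}$$

**Proof.** Theorem 5, with $h=\mathrm{id}$ and $s=7$, gives the first bound and $|V|_6\le C\varepsilon$. Put $W=\varepsilon u+\beta PV$. From $V=W\circ\Phi-\frac12|\Phi-\mathrm{id}|^2$ we get $V-W=O(\varepsilon^2)$ in $C^5$. Since
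$$(I-\beta P)W=\varepsilon u+\beta P(V-W),$$
(2) shows that $\nabla W=\varepsilon\nabla\psi_\beta+O(\varepsilon^2)$ in $C^3$.

The first order condition at $y=\Phi(x)$ is $x+\nabla W(y)=\langle x,y\rangle y$, and $\langle x,y\rangle=1-\frac12|y-x|^2$. Therefore $\Phi=\mathrm{id}+\nabla W\circ\Phi+\frac12|\Phi-\mathrm{id}|^2\Phi$, which gives (6). ■

Let $\xi_{\beta,k}$ be the component of $\xi_\beta$ in the spherical harmonics of degree $k$, and let $\Lambda_k=k(k+d-1)$. Define
$$Q(\beta)=\sum_{k\ge1}\frac{\Lambda_k\,[(d-4)\Lambda_k-2d(d-1)]}{2d(d+2)}\,\Big(\|\xi_{\beta,k}\|_2^2-\|P\xi_{\beta,k}\|_2^2\Big).\tag{7}$$
This is a continuous function on $[0,1]$.

**Lemma 8** *Let $\Phi$ be any diffeomorphism satisfying (6) for some $\beta\in[0,1]$, and let $\mu$ be any stationary measure on $M$ for the maps $A\circ\Phi$. Then $\lambda(\mu)=\varepsilon^2(Q(\beta)+o(1))$ as $\varepsilon\to0$, uniformly in $\beta$, $\Phi$ and $\mu$.*

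**Proof.** We drop the index $\beta$. The group $G$ acts transitively on $M$; let $m$ be the invariant probability. For a smooth function $\chi$ on $S^d$, put $a_\chi(x,v)=\nabla^2\chi(x)[v,v]$. Then $m(a_\chi)=0$ and $Pa_\chi=a_{P\chi}$.

Let $\varphi_t$ be the flow of $\nabla\psi$, and let $Z$ be the vector field on $M$ that generates $\hat\varphi_t$. The Jacobian of $\hat\varphi_t$ is $(\det D\varphi_t)^2|D\varphi_tv|^{-d}$, so $\operatorname{div}Z=2\Delta\psi-d\,a_\psi$. Integrating by parts and averaging over $v$, we obtain
$$m(Za_\chi)=B(\chi,\psi):=\int_{S^d}\Big(\frac{\Delta\chi\,\Delta\psi+2\langle\nabla^2\chi,\nabla^2\psi\rangle}{d+2}-\frac2d\,\Delta\chi\,\Delta\psi\Big).$$
Bochner's formula reads
$$\int\langle\nabla^2\chi,\nabla^2\psi\rangle=\int\Delta\chi\,\Delta\psi-(d-1)\int\langle\nabla\chi,\nabla\psi\rangle.$$
Thus the symmetric form $B$ is diagonal in spherical harmonics, and its eigenvalue in degree $k$ is
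$$\frac{\Lambda_k[(d-4)\Lambda_k-2d(d-1)]}{d(d+2)}.$$

We first compute $m(\ell_\Phi)$. Since $\frac d{dt}\ell_{\varphi_t}=a_\psi\circ\hat\varphi_t$, we have $m(\ell_{\varphi_\varepsilon})=\frac12\varepsilon^2B(\psi,\psi)+O(\varepsilon^3)$. Write $\Phi=\Psi\circ\varphi_\varepsilon$, where $\Psi=\mathrm{id}+e$ and $e=O(\varepsilon^2)$ in $C^1$. Then $\ell_\Psi=\langle De\,v,v\rangle+O(\varepsilon^4)$.

After averaging over $v$, the tangential part of $e$ contributes a divergence, whose integral is zero. The normal part of $e$ is $-\frac12|e|^2$. So $m(\ell_\Psi)=O(\varepsilon^4)$. The Jacobian of $\hat\varphi_\varepsilon$ is $1+O(\varepsilon)$, and hence $m(\ell_\Psi\circ\hat\varphi_\varepsilon)=O(\varepsilon^3)$. This gives
$$m(\ell_\Phi)=\tfrac12\varepsilon^2B(\psi,\psi)+O(\varepsilon^3).\tag{8}$$

Next, stationarity means that $\mu(f)=\mu((Pf)\circ\hat\Phi)$ for continuous $f$. Every weak limit of such measures as $\varepsilon\to0$ is $P$-invariant, and so equals $m$.

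By (6), $\ell_\Phi-m(\ell_\Phi)=\varepsilon a_\psi+O(\varepsilon^2)$ in $C^2$. By (2), the function $b=(I-P)^{-1}(\ell_\Phi-m(\ell_\Phi))$ equals $\varepsilon a_\xi+O(\varepsilon^2)$ in $C^1$. Therefore
$$\begin{aligned}\lambda(\mu)-m(\ell_\Phi)&=\mu(b-Pb)=\mu\big((Pb)\circ\hat\Phi-Pb\big)\\&=\varepsilon^2\mu(Za_{P\xi})+O(\varepsilon^3)=\varepsilon^2\big(B(P\xi,\psi)+o(1)\big).\end{aligned}$$
The error is uniform because the functions $Za_{P\xi}$ form a compact family.

Add (8) and use $\psi=\xi-P\xi$. The coefficient of $\varepsilon^2$ is
$$\tfrac12B(\xi+P\xi,\xi-P\xi)=\tfrac12\big(B(\xi,\xi)-B(P\xi,P\xi)\big)=Q(\beta).\qquad■$$

A negative exponent controls only nearby paths. The next lemma deals with distant ones. We call $u$ *even* if $u(-x)=u(x)$ for all $x$.

**Lemma 9** *Suppose that $u$ is not even. There are $c>0$ and finitely many finite sequences of shocks with the following property. If $\varepsilon$ is small and $\Phi$ satisfies (6), then for any two states one of these sequences multiplies their geodesic distance by at most $1-c\varepsilon$.*

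**Proof.** Since $P$ commutes with the antipodal map, $\psi=\psi_\beta$ is not even. For $\zeta=(x,v)\in M$, let $\gamma(t)=x\cos t+v\sin t$. For $0<r\le\pi/2$, let $a^r(\zeta)$ be the average of $(\psi\circ\gamma)''$ over $[-r,r]$, and put $a^0=a_\psi$. These functions are smooth, depend continuously on $(\beta,r)$, and have mean zero because the geodesic flow preserves $m$.

None of them vanishes identically. For $r=0$ this would make $\psi$ constant. For $r>0$ it would make $\psi(\gamma(t+2r))-\psi(\gamma(t))$ constant in $t$, and hence zero, on every great circle. Then $\psi$ would agree at any two points at distance $2r$. If $r=\pi/2$, this says that $\psi$ is even. If $r<\pi/2$, any two sufficiently close points are at distance $2r$ from a common point, since $d\ge2$, and $\psi$ would be constant.

Put $\zeta_j=A_j\cdots A_1\zeta$ and $\Sigma_n=\sum_{j=0}^{n-1}a^r(\zeta_j)$. We claim that $\Sigma_n<0$ for some finite sequence of shocks. With $b=(I-P)^{-1}a^r$ we have
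$$\Sigma_n=b(\zeta_0)-b(\zeta_n)+\sum_{j=1}^n\big(b(\zeta_j)-Pb(\zeta_{j-1})\big).$$
If the claim were false, the last sum would be a martingale bounded below. It would converge almost surely, and its bounded increments would tend to zero in mean square. But by (2) their mean squares tend to
$$\|b\|_2^2-\|Pb\|_2^2\ge(1-\rho^2)\|b\|_2^2>0.$$
This proves the claim.

By compactness there are $c>0$ and finitely many sequences such that, for each $(\beta,r,\zeta)\in[0,1]\times[0,\pi/2]\times M$, one of them gives $\Sigma_n\le-2c$. Any two states are the ends of a shortest arc $\gamma([-r,r])$. By (6), the image of this arc under $A_n\Phi\cdots A_1\Phi$ has length $2r(1+\varepsilon\Sigma_n+O(\varepsilon^2))$. ■

**Theorem 10** *Let $X=S^d$, let Assumption I hold, and let $u$ be smooth with mean zero.*

*i) Let $2\le d\le4$, and suppose that $u$ is not even. There is $\varepsilon_0>0$ such that the problem with return $R_\varepsilon$ has the turnpike property for all $\varepsilon\in(0,\varepsilon_0)$ and all $\beta\in(0,1)$.*

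*ii) Let $d\ge5$, and suppose that $u\ne0$ has no spherical harmonic components of degree at most 4. There are $c,\varepsilon_0>0$ such that, for each $\varepsilon\in(0,\varepsilon_0)$, the return $R_\varepsilon$ has a neighborhood $\mathcal U$ in $C^3(X\times X)$ with the following property. For every $R\in\mathcal U$ and every $\beta\in(0,1)$, the optimal policy is unique and the optimal dynamics expands at rate $c\varepsilon^2$. In particular, two optimal paths with different initial states converge to each other with probability zero.*

**Proof.** The operator $P$ preserves each space of spherical harmonics. So the last factor in (7) is at least $(1-\rho^2)\|\xi_{\beta,k}\|_2^2$, and it is positive exactly when $u$ has a component of degree $k$.

If $d\le4$, every coefficient in (7) is negative. Hence $\max Q<0$, and by Lemmas 7 and 8 the optimal dynamics contracts for small $\varepsilon$. Repeated use of Lemma 9 brings any two paths within a prescribed distance, with probability bounded below. Lemma 3 iii) proves i).

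If $d\ge5$ and $k\ge5$, then
$$(d-4)\Lambda_k-2d(d-1)\ge3d^2+2d-80>0.$$
Hence $\min Q>0$ in case ii). Put $c=\frac12\min Q$ and fix a small $\varepsilon$. By Lemma 7, the optimal policies for $R_\varepsilon$ and $\beta\in(0,1)$ have compact closure $\mathcal K$ in $C^3$. Each element of $\mathcal K$ satisfies (6) for some $\beta\in[0,1]$. By Lemma 8 and Lemma 3 i), every policy in a $C^1$-neighborhood of $\mathcal K$ gives expansion at rate $c\varepsilon^2$.

It remains to prove that the policy depends continuously on $R$, uniformly in $\beta$. Let $\|R-R_\varepsilon\|_{C^3}\le\varepsilon$, and let $V$ and $V_\varepsilon$ be the two value functions. Theorem 5 with $s=3$ applies to both. The envelope theorem gives
$$T(\beta PV)-T(\beta PV_\varepsilon)=\int_0^1\beta P(V-V_\varepsilon)\circ\Phi_t\,dt,$$
where $T$ is defined by $R$ and $\Phi_t$ is the maximizer for $\beta P(tV+(1-t)V_\varepsilon)$. By Lemma 4, $\|\Phi_t-\mathrm{id}\|_{C^1}\le C\varepsilon$. Writing $\|\cdot\|_*$ for the $L^2$ norm modulo constants, we get
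$$\|V-V_\varepsilon\|_*\le(1+C\varepsilon)\rho\,\|V-V_\varepsilon\|_*+\|R-R_\varepsilon\|_\infty.$$

For small $\varepsilon$ this yields $\|V-V_\varepsilon\|_*\le C\|R-R_\varepsilon\|_\infty$. Both functions are bounded in $W^{3,p}$ modulo constants, and this space embeds compactly in $C^2$. So $|V-V_\varepsilon|_2\to0$, uniformly in $\beta$, as $R\to R_\varepsilon$ in $C^3$. The first order condition and the formula for $D\Phi$ in the proof of Lemma 4 then give uniform $C^1$ convergence of the policies. ■

The hypothesis on $u$ in part i) is necessary. If $u$ is even, the policy commutes with the antipodal map, and antipodal paths remain antipodal.

By Remark 1, part ii) applies to a shock with three values that is arbitrarily close to the identity, and that equals the identity with probability arbitrarily close to 1. The number $\varepsilon_0$ depends on this choice.

## 5 Examples

The threshold in Theorem 10 concerns payoffs with large adjustment costs. We now show that other returns give robust chaos in lower dimensions.

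### 5.1 *A convex state space with interior optimal plans*

**Theorem 11** *Let $X$ be the closed unit ball of $\mathbb R^3$ and let $L>0$. There are a finitely supported law $\nu$ on $SO(3)$ and a nonempty open set $\mathcal U\subset C^3(X\times X)$ with the following property. For every $R\in\mathcal U$ and every $\beta\in(0,1)$, the optimal policy is unique, it takes values in the interior of $X$, and the optimal dynamics expands at rate $L$.*

**Proof.** Choose $\tau\ge1$ with $\log(\tau/7)-1>L$. For $0<\kappa<1/10$ define
$$h(x)=\Big(\frac12+\kappa\Big(x_2+\frac{x_1}\tau\Big)\Big)\big(\cos\tau x_2\,\cos x_3,\ \sin\tau x_2\,\cos x_3,\ \sin x_3\big).$$
This is an invertible affine map followed by spherical coordinates. It is a local diffeomorphism, and $0.3\le|h|\le0.7$.

If $h(x)=h(x')$, then $x_3=x_3'$ and $x_1'-x_1=\tau(x_2-x_2')\in2\pi\mathbb Z$, so $x=x'$. Thus $h$ is an embedding.

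Moreover $|Dh(x)v|\ge\tau|v_2|/7$. For a unit vector $v$ and a Haar distributed $A$, the coordinate $(Av)_2$ is uniform on $[-1,1]$. Therefore
$$\int_G\ell_h(Ax,Av)\,dA\ge\log(\tau/7)-1>L\quad\text{on }M.\tag{9}$$

We verify Assumption II with $s=3$ and $p=4$. Let $\mathcal N$ be a small $C^1$-neighborhood of $h$. We choose it so that the factor in (3) is bounded on $\mathcal N$, and so that $\varrho=|\Phi|$ satisfies
$$\tfrac14\le\varrho\le\tfrac34,\qquad\partial_2\varrho\ge\kappa/2,\qquad|\nabla\varrho|\le2\kappa.$$
Write $Pf=\Pi f+P(f-\Pi f)$, and let $k\in\{1,3\}$.

The first summand is radial, say $\Pi f(y)=F(|y|)$. Since $\|\nabla^k\Pi f\|_4\le\|\nabla^kf\|_4$, we have
$$\int_{1/4}^{3/4}|F^{(k)}|^4\le C\|\nabla^kf\|_4^4.$$
The tensor $\Phi^*\nabla^k\Pi f$ equals $F^{(k)}(\varrho)(\nabla\varrho)^{\otimes k}$ plus a remainder. The remainder is zero for $k=1$ and is $O(|f|_2)$ for $k=3$. Changing variables from $x_2$ to $\varrho$ on each segment parallel to the second axis, we obtain
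$$\|F^{(k)}(\varrho)(\nabla\varrho)^{\otimes k}\|_4\le C\kappa^{k-1/4}\|\nabla^kf\|_4,$$
with an absolute constant $C$. Fix $\kappa$ so small that this factor is at most $1/4$. This also fixes $h$ and $\mathcal N$.

For the second summand, Lemma 2 and (3) give
$$\|\Phi^*\nabla^kP(f-\Pi f)\|_4\le C(h)\,\rho^{1/2}\|\nabla^kf\|_4.$$
Take for $\nu$ a high convolution power of a law from Remark 1. Then this factor is also at most $1/4$, and Assumption II holds with $\theta=1/2$.

These convolution powers converge weakly to Haar measure, and $\ell_h$ is uniformly continuous. By (9), we may therefore also require $P\ell_h>L$ on $M$. Every stationary measure for the maps $A\circ h$ then satisfies
$$\lambda(\mu)=\mu\big((P\ell_h)\circ\hat h\big)>L.$$
Theorem 5 and Lemma 3 i) give the conclusion on a $C^3$-neighborhood of $R_h$. ■

### 5.2 *Forced transitions and returns that depend on the shock*

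The model of [16] allows both the return $R(x,y,z)$ and the feasible set $\Gamma(x,z)$ to depend on the current shock. We now give an example that is open among all returns of this kind.

Let $X=S^2$, and let $\nu$ be a law on three rotations $g_1,g_2,g_3$ that satisfies Assumption I. The shocks are i.i.d. in $\{0,1,2,3\}$. The value $0$ has probability $q$, and the value $z\ge1$ has probability $(1-q)\nu(g_z)$. After observing $z_t$, the planner chooses $x_{t+1}\in\Gamma(x_t,z_t)$, where
$$\Gamma(x,0)=X,\qquad\Gamma(x,z)=\{g_zx\}\quad(z\ge1).$$
A return on the graph of $\Gamma$ consists of a function $R=R(\cdot,\cdot,0)$ on $X\times X$ and three functions $r_z(x)=R(x,g_zx,z)$ on $X$.

**Theorem 12** *Let $0<\alpha<1$. For every sufficiently small $q>0$ there are $L>0$ and a nonempty $C^{2,\alpha}$-open set of returns on the graph of $\Gamma$ with the following property. For each of these returns and every $\beta\in(0,1)$, the optimal policy is unique and the optimal dynamics expands at rate $L$.*

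**Proof.** Let $h$ rotate each point $x$ about the third axis through the angle $x_3$. This diffeomorphism preserves area and is not an isometry. For a $2\times2$ matrix with singular values $a$ and $1/a$, the mean logarithmic stretch of a unit vector is $\log\frac{a+1/a}2$. Hence $m(\ell_h)>0$.

Consider the system that applies $h$ when $z=0$ and $g_z$ otherwise. Its stationary measures satisfy
$$\mu(f)=q\,\mu(f\circ\hat h)+(1-q)\mu(Pf),$$
so they converge to $m$ as $q\to0$. Since $\lambda(\mu)=q\,\mu(\ell_h)$, the system expands at rate $L=\frac12q\,m(\ell_h)$ for small $q$.

Put
$$\delta=\|R-R_h\|_{C^{2,\alpha}}+\sum_z\|r_z\|_{C^{2,\alpha}}.$$
By Lemma 3 i), it suffices to prove that the optimal choice $\Phi$ at $z=0$ is unique and satisfies $\|\Phi-h\|_{C^1}\le C\delta$, for small $\delta$ and all $\beta$.

Fix $0<\sigma<\alpha$ and $p>2/\sigma$. Let $N(f)$ be the norm of $f-\Pi f$ in $W^{2+\sigma,p}(S^2)$. This space embeds in $C^2$, and it is a real interpolation space between $W^{2,p}$ and $W^{3,p}$. Lemma 2 therefore gives
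$$\sum_{j\ge0}N(P^jf)\le C_3N(f).\tag{10}$$

We next show that, if $\delta+N(W)$ is small, then
$$N(TW)\le C_4(N(W)+\delta).\tag{11}$$
Lemma 4 i) applies with $k=2$. In local coordinates, (5) reads $D^2TW(x)=H(x,J(x))$, where $H$ is smooth, $H(x,0)=0$, and
$$J=\big(\Phi-h,\ D^2(R-R_h)(\cdot,\Phi),\ D^2W\circ\Phi\big).$$
The first two entries are $O(\delta+N(W))$ in $C^\alpha$, and hence in $W^{\sigma,p}$. The third is $O(N(W))$ in $W^{\sigma,p}$, because composition with a bilipschitz map is bounded on this space. Since
$$|H(x,J)-H(x',J')|\le C|J-J'|+C|J|\,|x-x'|,$$
we obtain (11).

Let $U(x)$ be the expected value at $x$ before the shock is observed, and put $r=(1-q)\sum_z\nu(g_z)r_z$. The Bellman equation is $U=qT(\beta U)+r+(1-q)\beta PU$, or equivalently
$$U=(I-(1-q)\beta P)^{-1}\big(qT(\beta U)+r\big).$$
The right side defines a contraction in the supremum norm, with factor $q\beta/(1-(1-q)\beta)<1$. By (10) and (11), it maps a function $f$ with small $N(f)$ to a function $f'$ with
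$$N(f')\le qC_3C_4N(f)+C\delta.$$

Take $q\le1/(2C_3C_4)$ and iterate from $0$, as in Theorem 5. This gives $N(U)\le2C\delta$ for every $\beta$. Lemma 4 i), applied to $W=\beta U$, completes the proof. ■

## 6 Concluding remarks

Each open set in Theorems 10 ii), 11 and 12 contains a nonempty $C^\infty$-open set of returns. On it, for every discount factor, optimal paths from different states almost surely fail to merge. Consequently no dense set of smooth returns can guarantee a stochastic turnpike, even one with finitely many phases. This is in contrast with the concave theory and with the generic periodicity results for deterministic problems.

Three questions remain. First, our estimates need slightly more than two derivatives, so they leave room for a generic stochastic turnpike theorem in the $C^2$ topology of [12] or in the Lipschitz class of [16]. Such a theorem would have to exclude a $C^\infty$-open set of smooth returns. Second, we perturb the return and keep the shocks fixed, and we do not know whether the chaos survives nonlinear perturbations of the rotations. Third, finitely many translations of a torus have no spectral gap, so the method does not cover additive shocks of that kind.
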